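# A Principal Subspace Theorem for Log-Concave Distributions with an Eigenvalue Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal subspace theorem of Tarpey and Flury gives conditions under which a self-consistent approximation spans the same subspace as some eigenvectors of the covariance matrix. Its assumption of linear conditional means confines it to elliptical distributions. We prove versions for log-concave distributions, which need have no symmetry. Suppose the projection on the first $r$ principal component axes is self-consistent, and the eigenvalues satisfy $\lambda_r\ge C\min(r,\log k)^2\lambda_{r+1}$, where $C$ is an absolute constant. Then any $k\ge2$ principal points that span at most $r$ dimensions lie exactly in the span of these axes. Neither $r^2$ nor $(\log k)^2$ can be replaced by a function of smaller order. A companion theorem treats general self-consistent vectors of dimension at most $r$ that satisfy the original measurability condition and vary enough in the leading directions. If the projection is not self-consistent, both theorems bound the departure from the principal subspace.

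*Key words and phrases:* Eigenvalue gap; k-means clustering; log-concave distribution; principal components; principal points; self-consistency; slicing theorem.

## 1. INTRODUCTION

A multivariate distribution can be simplified by keeping a few directions or by keeping a few representative points. The first method leads to principal components, and the second to principal points (Flury, 1990), the population version of optimal $k$-means centers. Tarpey and Flury (1996) connected the two through self-consistency, calling $Y$ self-consistent for $X$ if $E[X|Y]=Y$.

Their *principal subspace theorem* concerns a mean-zero $X$ whose conditional means are linear in every orthogonal coordinate system. Let $Y$ be self-consistent for $X$, let its support span $\mathscr A$, and let $Y$ be a function of the projection of $X$ on $\mathscr A$. Then $\mathscr A$ is spanned by eigenvectors of the covariance matrix. For principal points of an elliptical distribution these are the leading eigenvectors (Tarpey, Li and Flury, 1995).

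The linearity assumption forces $X$ to be elliptical (Eaton, 1986; see also Tarpey, 1999). The later extensions known to us retain this symmetry, either in the distribution or in its mixture components. They cover Gaussian and elliptical processes (Luschgy and Pagès, 2002; Bali and Boente, 2009) and certain mixtures of spherical or elliptical distributions (Kurata, 2008; Matsuura and Kurata, 2011, 2014). Tarpey (1995) showed that principal component projections are self-consistent under a weaker symmetry, but this alone does not locate the principal points. For general data, a preliminary principal component analysis approximately preserves the $k$-means cost (Cohen et al., 2015). For well-separated mixtures it approximately preserves the partition (Liu and Tan, 2017).

We obtain the exact conclusion with no symmetry assumption. Linearity of all conditional means is replaced by log-concavity, self-consistency of a single projection and an eigenvalue gap. For principal points the gap required has order $\min(r,\log k)^2$, whatever the dimension of $X$. These results do not contain the elliptical theorem, which needs neither log-concavity nor a gap. We show, however, that in the log-concave class neither the gap nor the condition on the projection can be dropped.

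Section 2 contains definitions and preliminary inequalities. Section 3 treats general self-consistent vectors, and Section 4 gives the main theorem, on principal points. Section 5 shows that the order of the gap is best possible. Section 6 discusses what remains open. The longer proofs are collected in the Appendix.

## 2. LOG-CONCAVE RANDOM VECTORS

Throughout, $X$ is $p$-variate with a log-concave density, mean zero and covariance matrix $\Psi$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. Fix $1\le r<p$. Let $\mathscr M$ be the span of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$. Let $P$ and $Q$ be the orthogonal projections on $\mathscr M$ and $\mathscr M^\perp$.

The letters $c,C$ denote positive absolute constants that may change from line to line. In a hypothesis, $c$ is sufficiently small and $C$ sufficiently large. We write $E[U;A]$ for $E[U1_A]$.

**DEFINITION 2.1.** The *defect* of $\mathscr M$ is $\rho=(E\|R\|^2)^{1/2}$, where $R=E[QX|PX]$.

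Thus $PX$ is self-consistent for $X$ exactly when $\rho=0$.

**EXAMPLE 2.1.** *Independent or sign-symmetric components.* If the principal components are independent, then $\rho=0$ for every $r$. They may be skewed and of different types, such as centered exponential, gamma and uniform variables. The defect also vanishes whenever $(PX,QX)$ and $(PX,-QX)$ have the same distribution.

We use the following known facts.

**(F1)** Log-concavity is preserved by linear maps, convolution, conditioning on convex sets and reweighting by log-concave functions. If $h$ is concave, then $s\mapsto\Pr(h(X)\ge s)$ is log-concave (Prékopa, 1973).

**(F2)** A real log-concave variable $U$ has density at most $1/\mathrm{sd}(U)$. There is an absolute $C_0\ge1$ such that $Ee^{|U|/K}\le2$ whenever $K\ge C_0(EU^2)^{1/2}$ (Lovász and Vempala, 2007, Section 5).

**(F3)** A log-concave density $f$ on $\mathbb R^n$ with mean zero and identity covariance satisfies $f(z)\ge e^{-Cn}\sup f$ for $\|z\|\le1/9$ (Lovász and Vempala, 2007, Theorem 5.14).

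**(F4)** A log-concave density on $\mathbb R^n$ with covariance matrix $\Sigma$ is at most $C^n(\det\Sigma)^{-1/2}$. This is the slicing theorem of Klartag and Lehec (2025, equations (5) and (6)), combined with (F3).

**(F5)** For a real variable $U$ and $n\ge1$, some function $\hat U$ of $U$ with at most $n$ values satisfies $E(U-\hat U)^2\le C(E|U|^3)^{2/3}/n^2$. This is Pierce's lemma, in the form given by Luschgy and Pagès (2008).

For log-concave $U$ with $EU^2=\kappa^2$, (F2) implies
$$E|U|\ge \mathrm{sd}(U)/4,\qquad \Pr(|U|\ge\kappa/16)\ge1/2. \tag{2.1}$$
For the second inequality, use the density bound if $\mathrm{sd}(U)\ge\kappa/4$ and Chebyshev's inequality otherwise.

In the next two lemmas $h$ is a real concave function and $D=\{h\ge0\}$. We assume that $\pi=\Pr(X\in D)$ and $\mu=E[h(X)|X\in D]$ are positive, and abbreviate $h(X)$ to $h$. The mean of $X$ plays no role in these lemmas. The first is a form of the classical comparison between increasing failure rate distributions and the exponential (Barlow and Proschan, 1975).

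**LEMMA 2.1.** *For $s\ge0$,*

(i) $\Pr(h\ge-s)\le\pi e^{s/\mu}$;

(ii) $\Pr(h\ge\mu/2)\ge\pi/e$;

(iii) $\Pr(|h|\le s)\le3\pi(s/\mu)e^{s/\mu}$.

**PROOF.** The function $F(s)=\Pr(h\ge s)$ is nonincreasing, log-concave and positive near zero, and $\int_0^\infty F=\pi\mu$. A supporting line to $\log F$ at zero gives $F(s)\le\pi e^{-as}$ for all real $s$, with $a\ge0$. Integration shows that $a\le1/\mu$, which proves (i).

For $0<s\le\mu/2$, write $F(s)=\pi e^{-t}$. Then $F(u)\le\pi e^{-tu/s}$ for $u\ge s$. Hence $\mu\le s+s/t$, so $t\le2s/\mu$. This proves (ii). It also shows that $F(s)\ge\pi(1-2s/\mu)$ for all $s\ge0$. Therefore $\Pr(|h|\le s)\le\pi(e^{s/\mu}-1+2s/\mu)$, and (iii) follows. □

We also need a version of (iii) in which the width of the boundary layer depends on $X$.

**LEMMA 2.2.** *Let $T$ be a linear function of $X$, and let $\kappa^2=E[T^2|X\in D]$. If $\kappa\le c\mu$, then*
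$$E\big[\,|T|;\ |h|\le4|T|\,\big]\le C\pi\kappa^2/\mu .$$

For a convex set $D$ of probability $\pi>0$, let $\sigma^2(D)$ be the largest eigenvalue of $\mathrm{Cov}[X|X\in D]$, and put
$$\gamma^2(D)=\max_{v\perp\mathscr M,\ \|v\|=1}E[(v'X)^2|X\in D].$$
The next lemma says that a set of given probability which reaches far from $\mathscr M$ must be wide.

**LEMMA 2.3.** *For $1\le m\le r$,*
$$\sigma^2(D)\ge c\,(\pi^2\lambda_1\cdots\lambda_m)^{1/m}\exp\left(\frac{c\,\gamma(D)}{m\sqrt{\lambda_{r+1}}}\right).$$

Lemmas 2.2 and 2.3 are proved in the Appendix.

## 3. THE PRINCIPAL SUBSPACE THEOREM WITHOUT LINEAR CONDITIONAL MEANS

In this section $Y$ need not be optimal, and its support may consist of points, curves or surfaces. We measure its variation in the leading directions by
$$\delta=\min_{u\in\mathscr M,\ \|u\|=1}E|u'Y|.$$

**THEOREM 3.1.** *Let $X$ be log-concave as in Section 2. Let $Y$ be self-consistent for $X$, with support spanning a subspace $\mathscr A$ of dimension at most $r$. Assume that $Y$ is measurable with respect to the orthogonal projection of $X$ on $\mathscr A$, and that*
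$$\delta\ge Cr^{3/2}\lambda_{r+1}/\sqrt{\lambda_r}.$$
*Then $\dim\mathscr A=r$, the largest principal angle $\alpha$ between $\mathscr A$ and $\mathscr M$ satisfies $\tan\alpha\le2\rho/\delta$, and*
$$E|v'Y|\le2\rho\quad\text{for every unit vector } v\perp\mathscr M. \tag{3.1}$$
*In particular, $\mathscr A=\mathscr M$ if $PX$ is self-consistent for $X$.*

The proof is in the Appendix. When $\delta$ is a fixed fraction of $\sqrt{\lambda_r}$, the hypothesis asks for a ratio $\lambda_r/\lambda_{r+1}$ of order $r^{3/2}$. No gap can make up for a nonzero defect, as a variant of Example 4.5 of Tarpey and Flury (1996) shows.

**EXAMPLE 3.1.** *A thin half-ellipse.* Center the uniform distribution on $\{x_1^2+(x_2/\varepsilon)^2\le1,\ x_2\ge0\}$, and take $r=1$. The ratio $\lambda_1/\lambda_2$ tends to infinity as $\varepsilon\to0$. If $k\ge3$ principal points lay on the first axis, their domains of attraction would be vertical strips. The function $E[X_2|X_1=x_1]$ would average to zero over each strip and so have at least three zeros. This is impossible, because it is strictly concave.

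## 4. SELF-CONSISTENT POINTS AND PRINCIPAL POINTS

Let $y_1,\dots,y_k$ be distinct points, $k\ge2$. Put
$$\ell_z(x)=z'x-\tfrac12\|z\|^2,\qquad \ell_j=\ell_{y_j},\qquad \phi=\max_j\ell_j,\qquad h_j=\ell_j-\max_{i\ne j}\ell_i .$$
The function $h_j$ is concave, and $D_j=\{h_j\ge0\}$ is the domain of attraction of $y_j$. Different domains overlap in null sets. Let $I$ be the index of the domain containing $X$, and set $Y=y_I$. Write
$$\pi_j=\Pr(X\in D_j),\quad \mu_j=E[h_j(X)|X\in D_j],\quad \sigma_j=\sigma(D_j),\quad \gamma_j=\gamma(D_j).$$

The points are *self-consistent* if $\pi_j>0$ and $y_j=E[X|X\in D_j]$ for all $j$. They are *principal points* if they minimize $E\|X-Y\|^2$, or equivalently maximize $E\phi(X)$. Principal points exist and are self-consistent (Graf and Luschgy, 2000, Section 4). For them the assumption on $\delta$ can be removed.

**THEOREM 4.1.** *Let $X$ be log-concave as in Section 2, and let $k\ge2$ principal points of $X$ span a subspace $\mathscr A$ of dimension $q$. Suppose that either*

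(i) *$q\le r$ and $\lambda_r\ge C\min(r,\log k)^2\lambda_{r+1}$, or*

(ii) *$(\lambda_1\cdots\lambda_m/k^2)^{1/m}\ge Cm^2\lambda_{r+1}$ for some $1\le m\le r$.*

*Then (3.1) holds. In particular, if $PX$ is self-consistent for $X$, then $\mathscr A\subseteq\mathscr M$, with equality when $q=r$. Under (ii) we also have $E\|QY\|^2\le4\rho^2$.*

The left side of (ii) is the expression for the reverse water-filling level in Gaussian rate-distortion theory (Cover and Thomas, 1991). We prove the theorem through four lemmas. The first does not use optimality.

**LEMMA 4.1.** *If the points are self-consistent and $\gamma_j^2\le c\mu_j$ for every $j$, then $E\|QY\|^2\le4\rho^2$.*

**PROOF.** Put $b_j=Qy_j$ and $\tau^2=E\|QY\|^2=\sum\pi_j\|b_j\|^2$. Let $X^*$ be a conditionally independent copy of $X$ given $PX$, and let $J$ be the index of its domain. Then $(X,X^*)$ is exchangeable and $X-X^*\perp\mathscr M$.

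Self-consistency gives $\tau^2=E[b_I'X]$. Conditional independence gives $E[b_J'X]=E[b_J'R]\le\tau\rho$. By exchangeability,
$$\tau^2\le\tau\rho+\tfrac12E\xi,\qquad\text{where }\ \xi=(b_I-b_J)'(X-X^*). \tag{4.1}$$

Since $X-X^*\perp\mathscr M$,
$$\xi=[\ell_I(X)-\ell_J(X)]+[\ell_J(X^*)-\ell_I(X^*)],$$
and both brackets are nonnegative. Suppose $I\ne J$. Then $0\le h_I(X)\le\ell_I(X)-\ell_J(X)=-h_J(X)$, and symmetrically at $X^*$. So $|h_j(x)|\le\xi$ for all four choices of $j\in\{I,J\}$ and $x\in\{X,X^*\}$. For at least one of these choices, $\xi\le4|b_j'x|$. With $T_j=b_j'X$, it follows that
$$E\xi\le8\sum_jE\big[\,|T_j|;\ |h_j(X)|\le4|T_j|\,\big].$$

Jensen's inequality gives $\|b_j\|\le\gamma_j$. Hence
$$E[T_j^2|X\in D_j]^{1/2}\le\|b_j\|\gamma_j\le\gamma_j^2\le c\mu_j.$$
Lemma 2.2 now yields $E\xi\le C\sum\pi_j\|b_j\|^2\gamma_j^2/\mu_j$. This is at most $\tau^2$ if the constant in the hypothesis is small enough. By (4.1), $\tau\le2\rho$. □

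The next lemma compares the cost of deleting a point with the gain from adding one. Comparisons of this kind are familiar in quantization (Graf, Luschgy and Pagès, 2012).

**LEMMA 4.2.** *For principal points, all $z\in\mathbb R^p$ and all $i,j$, including $i=j$,*
$$E(\ell_z(X)-\phi(X))_+\le\pi_j\mu_j,\qquad \pi_i\sigma_i^2/128\le\pi_j\mu_j .$$

**PROOF.** Let $\phi_j=\max_{l\ne j}\ell_l\le\phi$. Replacing $y_j$ by $z$ cannot increase $E\phi$. Thus $E(\ell_z-\phi_j)_+\le E(\phi-\phi_j)=\pi_j\mu_j$, which implies the first inequality.

Choose a unit vector $v$ such that $U=v'(X-y_i)$ has conditional variance $\sigma_i^2$ on $D_i$. Its conditional mean is zero, so $E[U_+|X\in D_i]\ge\sigma_i/8$ by (2.1). For $z=y_i+tv$ with $t>0$,
$$E(\ell_z-\phi)_+\ge E[(tU-t^2/2)_+;X\in D_i]\ge\pi_i(t\sigma_i/8-t^2/2).$$
Take $t=\sigma_i/8$. □

Put $\pi_*=\max_j\pi_j\ge1/k$ and $\Lambda_m=(\pi_*^2\lambda_1\cdots\lambda_m)^{1/m}$.

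**LEMMA 4.3.** *For principal points, every $j$ and every $1\le m\le r$,*
$$\pi_j\mu_j\ge c\pi_*\Lambda_m,\qquad \frac{\gamma_j^2}{\mu_j}\le\frac{Cm^2\lambda_{r+1}}{\Lambda_m}.$$

**PROOF.** Write $M=\gamma_j/\sqrt{\lambda_{r+1}}$. Combine Lemma 4.2 with Lemma 2.3 for $D_i$, first with $\pi_i=\pi_*$ and then with $i=j$. This gives
$$\mu_j\ge c\Lambda_m\,\pi_*/\pi_j,\qquad \mu_j\ge c\Lambda_m(\pi_j/\pi_*)^{2/m}e^{cM/m}.$$
The former is the first assertion. Take the geometric mean of the two bounds with weights $2/(m+2)$ and $m/(m+2)$. The probabilities cancel, leaving
$$\mu_j\ge c\Lambda_me^{cM/(m+2)}\ge c\Lambda_mM^2/m^2. \qquad\square$$

The last lemma, proved in the Appendix, handles the case in which $\delta$ is too small for Theorem 3.1.

**LEMMA 4.4.** *If principal points span at most $r$ dimensions and $\delta<\sqrt{\lambda_r}/200$, then $\Lambda_r\ge c\lambda_r$.*

**PROOF OF THEOREM 4.1.** By Lemmas 4.1 and 4.3, $E\|QY\|^2\le4\rho^2$ whenever
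$$\Lambda_m\ge Cm^2\lambda_{r+1}\quad\text{for some } m\le r. \tag{4.2}$$
This bound implies (3.1). Since $\pi_*\ge1/k$, case (ii) follows.

Assume (i). If $r\ge\log k$, take $m=\lceil\log k\rceil\le\min(r,2\log k)$. Then $\Lambda_m\ge k^{-2/m}\lambda_r\ge e^{-2}\lambda_r$, so (4.2) holds.

If $r<\log k$, the hypothesis reads $\lambda_r\ge Cr^2\lambda_{r+1}$. When $\delta<\sqrt{\lambda_r}/200$, Lemma 4.4 gives (4.2) with $m=r$. Otherwise Theorem 3.1 applies, because the point nearest to $X$ depends only on the projection of $X$ on $\mathscr A$. □

The choice $m=\lceil\log k\rceil$ in (ii) gives a statement that requires no knowledge of $q$.

**COROLLARY 4.1.** *Let $X$ be log-concave with $PX$ self-consistent. If $2\le k\le e^r$ and $\lambda_r\ge C(\log k)^2\lambda_{r+1}$, then $X$ and $PX$ have the same sets of $k$ principal points.*

**PROOF.** The principal points of $X$ lie in $\mathscr M$ by Theorem 4.1(ii), and those of $PX$ lie there by self-consistency. For points in $\mathscr M$, the two mean squared errors differ by the constant $E\|QX\|^2$. □

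## 5. THE SIZE OF THE GAP

The factor $\min(r,\log k)^2$ has no counterpart in the elliptical theory. It is needed here because a log-concave distribution may be thin on average in some direction, yet wider by a factor of order $\log k$ on an event of probability about $k^{-1/4}$. The $k$ principal points respond to events of that size.

**THEOREM 5.1.** *There are absolute constants $c>0$ and $k_0$ with the following property. For all $k\ge k_0$ and $r\ge\log k+2$, there is a log-concave $X$ in $\mathbb R^{r+1}$ with $\rho=0$ and*
$$\lambda_r\ge c(\log k)^2\lambda_{r+1},$$
*such that every set of $k$ principal points spans at most $r$ dimensions, and no such set is contained in $\mathscr M$.*

The construction is given in the Appendix. It shows that the factor in Theorem 4.1(i) cannot be replaced by one that is $o((\log k)^2)$. Taking $r=\lceil\log k\rceil+2$ shows that it cannot be replaced by one that is $o(r^2)$.

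## 6. DISCUSSION

Clustering is often carried out on the first few principal components. At the population level, Corollary 4.1 gives conditions, free of symmetry, under which this yields exactly the optimal centers. Apart from log-concavity and the eigenvalues, they involve only the regression of the discarded components on the retained ones. Tarpey (1999) proposed a lack-of-fit test for this regression in the case of one axis.

Several questions remain. Our constants depend on the slicing theorem and are too large for numerical use. We do not know the best power of $r$ in Theorem 3.1. Theorem 5.1 determines the order of the gap for large $k$ and $r\ge\log k+2$, but we have not proved a matching lower bound for each pair with $r$ much smaller than $\log k$. Smaller gaps may also suffice for special families, such as distributions with independent components.

## APPENDIX: PROOFS OF THE REMAINING RESULTS

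**PROOF OF LEMMA 2.2.** We may assume $\kappa>0$. Let $K=C_0\kappa$. For either sign and $N\ge1$, the weight $\omega=\min(e^{\pm T/K},N)$ is a bounded log-concave function of $X$. By (F2) applied conditionally on $D$, $E[\omega;X\in D]\le2\pi$.

Given $X\in D$, the event $\{h\ge\mu/2,\ |T|\le2\kappa\}$ has probability at least $e^{-1}-1/4$, by Lemma 2.1(ii) and Chebyshev's inequality. On this event $\omega\ge e^{-2}$. Hence $E[\omega h;X\in D]\ge c\pi\mu$. After reweighting by $\omega$, the conditional mean of $h$ on $D$ is therefore at least $c\mu$.

Apply Lemma 2.1(iii) to the reweighted distribution, let $N\to\infty$, and add the bounds for the two signs. The result is
$$E[e^{|T|/K};|h|\le s]\le C\pi(s/\mu)e^{Cs/\mu},\qquad s\ge0 .$$
Splitting according to $(n-1)K\le|T|<nK$ gives
$$E\big[\,|T|;\ |h|\le4|T|\,\big]\le\sum_{n\ge1}nKe^{1-n}\,C\pi\,\frac{4nK}{\mu}\,e^{4CnK/\mu}.$$
If $\kappa/\mu$ is small enough that $4CK/\mu\le1/2$, the sum is at most a constant times $\pi\kappa^2/\mu$. □

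**PROOF OF LEMMA 2.3.** Write $\sigma=\sigma(D)$ and $\gamma=\gamma(D)$, and let $v$ attain the maximum defining $\gamma$. Let $Z\in\mathbb R^m$ consist of the first $m$ principal components. Let $\mathscr B$ be the ball of radius $2\sigma\sqrt m$ about $E[Z|X\in D]$. Its volume is at most $(C\sigma)^m$.

Given $X\in D$, we have $Z\in\mathscr B$ with probability at least $3/4$. By (2.1), $|v'X|\ge\gamma/16$ with conditional probability at least $1/2$. Changing the sign of $v$ if necessary, we obtain
$$\Pr(Z\in\mathscr B,\ v'X\ge\gamma/16)\ge\pi/8. \tag{A.1}$$

Let $K=C_0\sqrt{\lambda_{r+1}}$, and reweight the distribution of $X$ by $e^{v'X/K}$. The new distribution is log-concave, and its normalizing constant is at most 2 by (F2).

Let $U$ be a nonzero linear function of $Z$, and let $t$ be real. Under the original distribution, the event
$$\{|U-t|\ge\mathrm{sd}(U)/4,\ |v'X|\le2K\}$$
has probability at least $1/4$. The normalized weight on this event is at least $e^{-2}/2$. So the new variance of $U$ is at least $c$ times the old one.

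By (F4), the new density of $Z$ is therefore at most $C^m(\lambda_1\cdots\lambda_m)^{-1/2}$. Bounding the new probability of $\{Z\in\mathscr B\}$ from below by (A.1) gives
$$\frac{\pi}{16}\,e^{\gamma/(16K)}\le\frac{(C\sigma)^m}{(\lambda_1\cdots\lambda_m)^{1/2}} .$$
Raise both sides to the power $2/m$. □

**PROOF OF THEOREM 3.1.** Since $\delta>0$, no nonzero vector of $\mathscr M$ is orthogonal to $\mathscr A$. Hence $P$ maps $\mathscr A$ bijectively onto $\mathscr M$, and
$$\mathscr A=\{s+Bs:s\in\mathscr M\}$$
for a matrix $B=QBP$. Its operator norm is $b=\tan\alpha$. Put $W=PX+B'X$. Since $(s+Bs)'X=s'W$ for $s\in\mathscr M$, the vector $Y$ is a function of $W$.

We claim that every unit vector $v\perp\mathscr M$ satisfies
$$E|v'Y|\le\rho+Cr^{3/2}b\,\lambda_{r+1}/\sqrt{\lambda_r}. \tag{A.2}$$

Let $\mathscr N\subseteq\mathscr M^\perp$ be spanned by $v$ and the range of $B$. Let $X_1$ and $X_2$ be the projections of $X$ on $\mathscr M$ and $\mathscr N$. They are uncorrelated, with a log-concave joint density $f$ in dimension $n\le2r+1$. The density of $(W,X_2)$ is $f(w-B'x_2,x_2)$. By self-consistency and Jensen's inequality,
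$$E|v'Y|\le E\big|E[v'X|W]\big|=\int\left|\int v'x_2\,f(w-B'x_2,x_2)\,dx_2\right|dw .$$
With $B$ replaced by zero, the last integral equals $E|v'R|\le\rho$. It is thus enough to bound
$$\Delta=\iint|v'x_2|\,|f(x_1-B'x_2,x_2)-f(x_1,x_2)|\,dx_1\,dx_2 .$$

Suppose first that $f=e^{-V}$ is smooth and positive, and that $f$ and $\nabla f$ decay exponentially. Let $\nabla_1$ denote the gradient in $x_1$. Then
$$\Delta\le\int\omega\,\|\nabla_1f\|,\qquad \omega(x)=|v'x_2|\,\|B'x_2\| .$$
We need a weighted form of the bound $\int\|\nabla f\|\le Cn$ for standardized log-concave densities; for that bound see Eskenazis, Giannopoulos and Tziotziou (2026).

If $z=(z_1,0)$ and $\|z_1\|\le\sqrt{\lambda_r}/9$, convexity and (F3) give
$$(z-x)'\nabla V(x)\le V(z)-V(x)\le Cn.$$
Maximizing over $z_1$, we get
$$\tfrac19\sqrt{\lambda_r}\,\|\nabla_1V(x)\|\le x'\nabla V(x)+Cn .$$
Multiply by $\omega f$ and integrate. As $\omega$ is homogeneous of degree two, integration by parts gives $-\int\omega\,x'\nabla f=(n+2)\int\omega f$. Since $B$ has rank at most $r$, the Cauchy–Schwarz inequality gives $\int\omega f\le b\sqrt r\,\lambda_{r+1}$. Therefore
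$$\Delta\le Cr^{3/2}b\,\lambda_{r+1}/\sqrt{\lambda_r}.$$

For general $f$, apply this argument to the convolution of $f$ with a centered normal density having variance $t$ in every direction. This adds $t$ to both $\lambda_r$ and $\lambda_{r+1}$ in the bound. As $t\to0$, the convolution tends to $f$ in $L^1((1+\|x\|)\,dx)$, and $\Delta$ is continuous in this norm. This proves (A.2).

By the hypothesis on $\delta$, the right side of (A.2) is at most $\rho+b\delta/2$. If $b>0$, choose unit vectors $u\in\mathscr M$ and $v\perp\mathscr M$ with $B'v=bu$. Since $QY=BY$, we have $v'Y=bu'Y$. Thus $b\delta\le\rho+b\delta/2$, so $b\delta\le2\rho$. This also holds if $b=0$. Substituting it in the bound $\rho+b\delta/2$ gives (3.1). □

**PROOF OF LEMMA 4.4.** Rescale so that $\lambda_r=1$. Choose a unit vector $u\in\mathscr M$ with $E|u'Y|<1/200$. Then $\Pr(|u'Y|>1/20)\le1/10$, while $\Pr(|u'X|\le1/10)\le1/5$ by (F2). Hence
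$$\Pr(|u'(X-Y)|>1/20)\ge7/10 .$$
Call an index $j$ *wide* if $\sigma_j^2\ge1/4000$. On any other domain, the displayed event has conditional probability at most $1/10$. So $I$ is wide with probability at least $6/10$. By Lemma 4.2, $\mu_j\ge c$ for every wide $j$.

Let $N=\prod_{l\le r}\lfloor\sqrt{\lambda_l}\rfloor$. Since $N^2\le\lambda_1\cdots\lambda_r$, it suffices to prove that $\pi_*\ge e^{-Cr}/N$. This is clear if $k\le N$, so assume $k>N$.

For each $l\le r$, apply (F5) to the $l$th principal component with $\lfloor\sqrt{\lambda_l}\rfloor$ values, bounding its third moment by (F2). We obtain $\hat X\in\mathscr M$ with at most $N$ values and $E\|PX-\hat X\|^2\le Cr$.

Let $Z$ be the projection of $X$ on $\mathscr M+\mathscr A$. The orthogonal complement of $\mathscr M$ in this space has dimension at most $r$, and $\lambda_{r+1}\le1$. Both $Y$ and $\hat X$ lie in $\mathscr M+\mathscr A$, so optimality gives
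$$E\|Z-Y\|^2\le E\|Z-\hat X\|^2\le C_1r$$
for an absolute constant $C_1$. Put $s^2=10C_1r$. By Markov's inequality, the event
$$\{I\text{ is wide},\ \|Z-Y\|\le s,\ \|Z-\hat X\|\le s\}$$
has probability at least $4/10$. Its intersection $H$ with $\{\hat X=z\}$ has probability at least $0.4/N$ for some $z$.

Since $H$ is nonempty, some wide $j$ has $\|y_j-z\|\le2s$. Throughout $H$ we then have $\|Z-y_j\|\le3s$, and so
$$h_j(X)\ge-\tfrac12\|Z-y_j\|^2\ge-9s^2/2.$$
Lemma 2.1(i) yields $0.4/N\le\pi_j\exp(9s^2/(2\mu_j))\le\pi_*e^{Cr}$. □

**PROOF OF THEOREM 5.1.** Put $L=\log k$ and $\varepsilon=10^5/L$. Let
$$X=(G,\ T-2,\ Z,\ W),$$
where $G$, $Z$ and the pair $(T,W)$ are independent. The vector $G$ is standard normal in $\mathbb R^{r-2}$. The variable $Z$ is $N(0,\eta)$, with an absolute constant $\eta<1$ chosen below. The pair $(T,W)$ has density $e^{-t}/(2\varepsilon)$ on the cone $|w|\le\varepsilon t$.

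Then $X$ is log-concave. The variable $T$ has density $te^{-t}$, and given $T$, the variable $W$ is uniform on $[-\varepsilon T,\varepsilon T]$. The covariance matrix is diagonal, with entries $1,\dots,1,2,\eta,2\varepsilon^2$. For large $k$ we therefore have $\mathscr M=\{w=0\}$, $\rho=0$ and $\lambda_r/\lambda_{r+1}=\eta/(2\varepsilon^2)\ge cL^2$.

Fix any $k$ principal points. Lemma 4.3, with $m=\lceil L\rceil\le r-1$, gives
$$\pi_j\mu_j\ge c_1\pi_*\quad\text{for all }j, \tag{A.3}$$
where $0<c_1\le1$ is absolute and does not depend on $\eta$. In particular $\mu_j\ge c_1$. Set $\eta=c_1/5$.

*The points span at most $r$ dimensions.* Consider either normal block, $G$ or $Z$, and let $\lambda$ be the variance of its coordinates. Let $a_j$ be the projection of $y_j$ on this block, and put $\bar a=\max_j\|a_j\|$. The translation formula for the normal density and Jensen's inequality give
$$\Pr(X+a_j\in D_j)=E\big[e^{(a_j'X-\|a_j\|^2/2)/\lambda};X\in D_j\big]\ge\pi_je^{\|a_j\|^2/(2\lambda)} .$$
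If $X+a_j\in D_j$, then $h_j(X)\ge-2\bar a^2$. Bounding the probability by 1 and by Lemma 2.1(i), respectively, we find
$$\|a_j\|^2\le2\lambda\log(1/\pi_j),\qquad \|a_j\|^2\le4\lambda\bar a^2/\mu_j . \tag{A.4}$$
For the block $Z$, the second inequality gives $\bar a^2\le\frac45\bar a^2$. So all the points have $Z$-coordinate zero, and they span at most $r$ dimensions. From now on $a_j$ refers to the block $G$.

*An additional point gains little.* By (F2) and Jensen's inequality, $\|y_i\|\le C\log(2/\pi_i)$ for all $i$. Let $j$ minimize $\pi_j$. Concavity gives
$$\mu_j\le h_j(y_j)=\tfrac12\min_{i\ne j}\|y_i-y_j\|^2\le C\log^2(2/\pi_j).$$
With (A.3), this implies $c_1/k\le\pi_j\mu_j\le C\pi_j^{3/4}$. For large $k$ we thus have $k^{-2}\le\pi_j\le k^{-1}$. By (A.4) and Lemma 4.2,
$$\bar a^2\le4L,\qquad E(\ell_z(X)-\phi(X))_+\le Ck^{-3/4}\quad\text{for all }z. \tag{A.5}$$

*The points do not all lie in $\mathscr M$.* Suppose they do, and write $y_j=(a_j,t_j-2,0,0)$. Membership of $D_j$ then does not depend on $W$. Hence
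$$\sigma_j^2\ge\mathrm{var}[W|X\in D_j]=\varepsilon^2E[T^2|X\in D_j]/3\ge\varepsilon^2t_j^2/3.$$
Lemma 4.2 gives $\mu_j\ge\varepsilon^2t_j^2/384$. By (A.4), (A.5) and the choice of $\varepsilon$,
$$\|a_j\|\le\sqrt L/100\quad\text{whenever } t_j\ge L/8. \tag{A.6}$$

Let $g=\sqrt L/2$ and $z=(ge_1,L/4-2,0,0)$, where $e_1$ is the first coordinate vector. Let $G^\circ$ be $G$ with its first coordinate set to zero. Let $H$ be the event that
$$T\in[L/4,L/4+1],\qquad G_1\in[g,g+1],\qquad a_j'G^\circ\le2\sqrt L\,\|a_j\|\ \text{ for all }j .$$
These three conditions are independent. Their probabilities are $k^{-1/4+o(1)}$, $k^{-1/8+o(1)}$ and at least $1-ke^{-2L}=1-1/k$. So $\Pr(H)\ge k^{-1/2}$ for large $k$, uniformly in $r$.

On $H$ we have $a_j'G\le3\sqrt L\,\|a_j\|$ once $L\ge4$. Therefore
$$
\begin{aligned}
2(\ell_z(X)-\ell_j(X))&=(T-t_j)^2-(T-L/4)^2+\|a_j\|^2-2a_j'G+2gG_1-g^2\\
&\ge(T-t_j)^2-1+L/4-6\sqrt L\,\|a_j\| .
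\end{aligned}
$$
If $t_j\ge L/8$, this is at least $0.19L-1$ by (A.6). If $t_j<L/8$, it is at least $L^2/64-1-12L$ by (A.5). For large $k$ both bounds exceed 2. Hence $E(\ell_z-\phi)_+\ge\Pr(H)\ge k^{-1/2}$, which contradicts (A.5). □
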